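# The shortest gamma cycle for perfect retrieval of spatiotemporal patterns in a network of spiking neurons with excitatory synapses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Yoshioka's associative memory of $N$ Hodgkin-Huxley neurons, with its original time constants, when the plastic synapses must be excitatory. The patterns are random cyclic sequences of a fixed number of equal clusters. We ask for perfect retrieval with spikes of bounded duration, and for each neuron to correct its errors under a fixed amount of current noise. The gamma period $\Delta$ and the intensity $A$ of global inhibition are prescribed before the patterns are drawn. We prove that no learning rule without self-connections stores more than $O(\Lambda\ln(eN/\Lambda))$ patterns, where $\Lambda=\min\{e^{\Delta/2.5\,\mathrm{ms}},1+A\}$ is at most a small multiple of $N$. A construction attains this order when $\Delta$ and $Ae^{-\Delta/2.5\,\mathrm{ms}}$ are large. For $P$ between a large multiple of $\ln N$ and a small multiple of $N$, the shortest gamma period that supports $P$ patterns is therefore $2.5\ln\{P/\ln(eN/P)\}+O(1)$ ms. At a fixed, sufficiently long period the capacity is logarithmic in $N$, whereas synapses of both signs store a number proportional to $N$. For $\Lambda\le N^{1-\gamma}$, a multiplicative spike-timing-dependent rule reaches the same order of load with small timing errors.

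## 1 Introduction

Theories of associative memory usually let a synapse take either sign, although synapses among pyramidal cells are excitatory. For binary neurons the difference is modest: prescribing the signs halves the capacity [3]. Robustness to output noise requires strong excitation balanced by inhibition, and the capacity then remains extensive [4]. A familiar way to remove negative synapses is to add a constant to all of them and cancel it by global inhibition.

Yoshioka [1] encoded periodic spike patterns in Hodgkin-Huxley neurons by a spike-timing-dependent rule. The global inhibition in that model decays faster than the excitation. It produces a gamma oscillation, which releases one cluster of neurons per cycle. Perfect retrieval was analyzed for finitely many patterns, and its linear stability was studied in [2]. The synapses took both signs, on the stated assumption that this does not alter the fundamental properties of the system.

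Later simulations measured the capacity of related integrate-and-fire networks [5], and of Hodgkin-Huxley networks with Willshaw synapses and uniform inhibition [6]. Mean-field theories of binary neurons in discrete time treat excitatory sequence memories and find that inhibition raises their capacity [7,8]. We know of no earlier bound, valid for all learning rules, that relates the capacity of such a spiking network to its retrieval period.

We show that the assumption about signs fails when many patterns are stored, and we determine by how much. Put

$$L=\frac{P}{\ln(eN/P)},\qquad C\ln N\le P\le cN .$$

For reliable perfect retrieval, as defined in section 2, excitatory synapses require a gamma period of $2.5\ln L-O(1)$ ms and an inhibition of order at least $L$. Both bounds are attained together. Synapses of both signs need only a constant period and constant inhibition.

The reason is a race. Nonnegative synapses that serve $P$ patterns can favor the correct cluster only by a relative amount of order $L^{-1/2}$. When that cluster fires, its inhibition needs some time to reverse the rise of the other membrane potentials. Their relative overshoot is of order $e^{-\Delta/5\,\mathrm{ms}}$, and it must be smaller than the advantage of the correct cluster.

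The idea that the lag of gamma inhibition sets a relative selection window is due to de Almeida, Idiart and Lisman [9]. Our counting argument uses Maurey's sampling method [10]. Our construction uses a variant of known results on random polytopes [11,12], through the link between convex hulls and half-space depth [13].

Section 2 defines the model. Section 3 proves the bound for arbitrary excitatory synapses. Section 4 constructs synapses that attain it, and section 5 treats a spike-timing-dependent rule. Section 6 discusses the scope of the results.

## 2 Model of a network with excitatory synapses

From now on time is measured in units of 10 ms. The neurons obey

$$\dot V_i=-3(V_i-V_L)+F(V_i,w_i)+I_i(t),\qquad \dot w_{il}=\alpha_l(V_i)(1-w_{il})-\beta_l(V_i)w_{il},\tag{1}$$

where $w_i\in[0,1]^3$ holds the gating variables and $F$ is the sum of the sodium and potassium currents (appendix A). A neuron fires when $V_i$ reaches $0$ from below.

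The synaptic time constants of [1] are 10 and 5 ms for excitation, and 5 and 2.5 ms for inhibition. They give

$$I_i(t)=\sum_{j,k:\,t_j(k)\le t}\Big\{2J_{ij}\,x(1-x)-\frac{4A}{N}x^2(1-x^2)\Big\},\qquad x=e^{-(t-t_j(k))},\tag{2}$$

where $t_j(k)$ are the firing times. Here $A$ is the intensity $A_{int}$ of [1], and $A_{pyr}$ is absorbed in $J$. We always take $J_{ii}=0$, and call $J$ *excitatory* if all $J_{ij}\ge0$.

The passive equation $\dot U_i=-3(U_i-V_L)+I_i$ is solved by

$$U_i(t)=V_L+\sum_{j,k:\,t_j(k)\le t}\Big(J_{ij}-\frac{4A}{N}x\Big)x(1-x)^2 .\tag{3}$$

We fix a number of clusters $Q\ge3$, a maximal spike duration $d>0$ and a noise level $\kappa>0$. Positive constants $c$ and $C$ depend only on these and may change from line to line. A *disturbance* is an additional measurable current $\xi(t)$ with $|\xi|\le\kappa$.

### 2.1 Reliable perfect retrieval of discrete patterns

Let $Q$ divide $N$. Pattern $\mu$ assigns a slot $q_i^\mu\in\mathbb Z_Q$ to each neuron, with $N/Q$ neurons in each slot. The $P$ patterns are independent and uniform among such assignments.

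In perfect retrieval with gamma period $\Delta\ge d$, neuron $i$ fires at the times $(q_i^\mu+kQ)\Delta$. The retrieval period of [1] is $\tilde T=Q\Delta$. The input of neuron $i$ then depends on $J$ only through the cluster sums

$$a^\mu_{i,q}=\sum_{j:\,q_j^\mu=q}J_{ij}.$$

Put $z=e^{-\Delta}$ and $b=4A/Q$. For $a\in\mathbb R^Q$, with indices taken modulo $Q$ and $x_n=e^{-(t-n\Delta)}$, Eqs. (2) and (3) become

$$I_a=\sum_{n\Delta\le t}(1-x_n)\{2a_nx_n-bx_n^2(1+x_n)\},\qquad U_a=V_L+\sum_{n\Delta\le t}(a_n-bx_n)x_n(1-x_n)^2.\tag{4}$$

Let $\mathcal A_q$ be the set of nonnegative $a$ with the following two properties.

* **(R1)** A neuron driven by $I_a$ has a $Q\Delta$-periodic solution with $V>0$ on $(q\Delta,t_q)$ and $V<0$ on $(t_q,(q+Q)\Delta)$, for some $t_q\in(q\Delta,q\Delta+d]$.
* **(R2)** Call a firing *misplaced* if its distance from $q\Delta+Q\Delta\mathbb Z$ is at least $\Delta/2$. Under $I_a$ and any disturbance, the neuron has no misplaced firing if it starts on that solution, and only finitely many if it starts elsewhere.

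We say that $J$ *reliably retrieves* the patterns if $a_i^\mu\in\mathcal A_{q_i^\mu}$ for all $i$ and $\mu$.

Condition (R1) is the self-consistency condition of [1]. Condition (R2) says that the input, rather than the initial state, tells a neuron when to fire. Without it, an untrained network with a $Q$-cluster solution would count as storing every pattern.

### 2.2 The active currents are bounded below threshold

We use only the following properties of the Hodgkin-Huxley equations, besides smoothness and positivity of the rates:

$$F(V,0)=0,\qquad |F(V,w)-F(V,w')|\le C(1+|V|)|w-w'|,\tag{5}$$

$$\begin{aligned}&F\le C,\quad \alpha_l\le C(1+V)&&(V\ge0),\\ &\alpha_l\le Ce^{-c|V|},\quad \beta_l\ge c(1+|V|)&&(V\le0).\end{aligned}\tag{6}$$

**Lemma 1.** *Let $D=V-U$ and $V^+=\max(V,0)$. Under any disturbance, for $s\le t$,*

$$|D(t)-D(s)e^{-3(t-s)}|\le C+C\int_s^te^{-3(t-r)}V^+(r)\,dr.\tag{7}$$

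*If $V\le-h\le0$ on $[t-1,t]$, then $|w(t)|\le Ce^{-ch}$. The distance between two gating vectors driven by the same potential does not increase.*

*Proof.* We have $\dot D=-3D+F+\xi$. By (5), (6) and (1),

$$|F|\le C(1+V^+)+C\sum_l\beta_lw_l,\qquad \beta_lw_l\le C(1+V^+)-\dot w_l .$$

Integration by parts shows that $\int_s^te^{-3(t-r)}\dot w_l\,dr$ is bounded, which gives (7). The second assertion follows from $\dot w_l\le Ce^{-ch}-c(1+h)w_l$. For the third, each component of the difference decays at rate $\alpha_l+\beta_l$. ∎

## 3 Analysis of perfect retrieval for arbitrary excitatory synapses

The parameters $\Delta\ge d$ and $A\ge0$ may depend on $N$ and $P$, but not on the patterns. Define

$$\Lambda=\min\{e^{4\Delta},\,1+A\}.$$

**Theorem 1.** *There is a constant $C$ with the following property. If $\Lambda\le N/C$ and $P\ge C\Lambda\ln(eN/\Lambda)$, then with probability at least $1-e^{-P/C}$ no excitatory $J$ reliably retrieves the patterns.*

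We first show that no input is close to all the sets $\mathcal A_q$, and then count the possible synapses. Put

$$y=\max\{z,(1+b)^{-1/2}\},\qquad G=(1+b)y^2\ge1 .$$

Within a cycle $[n\Delta,(n+1)\Delta]$ we write $x=e^{-(t-n\Delta)}\in[z,1]$.

### 3.1 The inhibition limits the size of the excitation

**Lemma 2.** *If $a\in\mathcal A_q$, then $|a|\le C(1+b)y$. In every cycle the periodic solution satisfies*

$$|D|\le C+CGx^3 .\tag{8}$$

*In a cycle that does not begin with its own firing, $|D|\le C+CGz^3$.*

*Proof.* Let $M=\max_na_n$, and consider a cycle that begins with the weight $M$. Everywhere $|U_a|\le C(1+M+b)$. For $x\le e^{-d}$ the last spike has ended. Applying (7) from its end gives

$$cMx-Cbx^2-C\le U_a\le C(1+M+b)x^3+C .$$

Hence $M\le C(bx+1/x)$ for $z\le x\le x_0$, where $x_0$ is a small constant. If $z\le x_0$, take $x=\min(y,x_0)$ and use $1/y\le(1+b)y$.

If $z>x_0$, then $I_a\ge cM-Cb$ at all times. Since $\dot V(t_q)\le0$, we also have $I_a(t_q)\le C$. Thus $M\le C(1+b)\le C(1+b)y$ in this case too.

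A term of $I_a$ is at most $2Mx_n$, and is positive only if $bx_n\le2M$. Summing the geometric series gives $I_a\le CG$. At the maximum of $V$, Eqs. (1) and (6) then give $V\le CG$. Letting $s\to-\infty$ in (7) yields $|D|\le CG$ everywhere. Both remaining claims follow by applying (7) from the end of the last spike. ∎

### 3.2 With strong inhibition, the wrong neurons overshoot the threshold

**Lemma 3.** *There is a constant $K\ge4$ such that, if $bz^4\ge K$, every $a\in\mathbb R^Q$ is at distance greater than $bz^3/K$ from some $\mathcal A_q$.*

*Proof.* Otherwise there is a sequence of cases with $H=bz^4\to\infty$ and points $a^{(q)}\in\mathcal A_q$ such that $|a^{(q)}-a|=o(bz^3)$ for every $q$. Here $y=z$, $G\le2bz^2$ and $|a|\le Cbz$. We may assume that $z$ converges.

Suppose first that $z\to0$. By (4), the passive potentials of $a$ and $a^{(q)}$ differ by $o(H)$ within time $z^2$ of any multiple of $\Delta$. The neuron of slot $q$ has $V(q\Delta)=0$, so Lemma 2 gives $U_a(q\Delta)=o(H)$ for every $q$. Since

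$$U_a(q\Delta)=V_L+a_{q-1}z-bz^2+O(bz^3),$$

all components of $a$ equal $bz(1+O(z))$. Expanding (4), we obtain

$$U_a(z^2u)-U_a(0)=H(u-u^2)+O(Hz),\qquad 0\le u\le1 .$$

The term $u$ comes from the firings at time $-\Delta$, and $-u^2$ from the inhibition released at time $0$. By Lemma 2 the neuron of slot 1 has $V(z^2/2)=H/4+o(H)>0$. This contradicts (R1).

Suppose now that $z$ has a positive limit, so that $b\to\infty$. Pass to a subsequence along which $a/b$, $\Delta$ and the times $t_q$ converge, and keep the same symbols for the limits. The functions $U_{a^{(q)}}/b$ have a common locally uniform limit $\psi$, which is periodic and continuously differentiable.

Put $\phi(t)=e^{3t}\psi(t)$ and $t_{q+Q}=t_q+Q\Delta$. Divide (7) by $b$ and use (R1). For every integer $q$ this gives

$$\phi(t)\le\phi(t_q)=\phi((q+Q)\Delta),\qquad t_q\le t\le(q+Q)\Delta .$$

The interval contains $t_{q+1}$ and $(q+Q-1)\Delta$. Hence $\phi(t_{q+1})\le\phi(t_q)$ and $\phi(t_{q-1})\le\phi(t_q)$, so all $\phi(t_q)$ are equal. Since $\phi(t_{q+Q})=e^{3Q\Delta}\phi(t_q)$, they vanish.

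The intervals cover the line. Thus $\psi\le0$ everywhere, and $\psi=\dot\psi=0$ at every multiple of $\Delta$. On $[0,\Delta]$, however, Eq. (4) shows that $\psi/x$ is a cubic polynomial in $x$ with leading coefficient $-1/(1-z^4)$. It cannot have double zeros at both $x=1$ and $x=z$. ∎

### 3.3 With weaker inhibition, noise erases the difference between slots

**Lemma 4.** *If $bz^4\le K$, $a\in\mathcal A_0$ and $a'\in\mathcal A_1$, then $|a-a'|\ge c/y$.*

*Proof.* Otherwise there is a sequence of cases with $y|a-a'|\to0$. Primes mark the quantities belonging to the periodic solution for $a'$.

If $y$ stays away from zero along a subsequence, then $I'-I\to0$ uniformly. The solution $V'$ is then a disturbed solution for the input $I$ with infinitely many misplaced firings, contrary to (R2).

We may therefore assume $y\to0$, so that $b\to\infty$ and $z\to0$. We shall steer $V$ onto $V'$ during the cycle $[0,\Delta]$. Choose $\omega\to\infty$ so slowly that $\omega y|a-a'|\to0$ and $\omega^3y\to0$. Define $t_*$ by $e^{-t_*}=\omega y$. Eventually $d+1<t_*<\Delta-1$.

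On $[d,t_*+1]$ the excitatory part of (4) is $O(byx)=o(bx^2)$, and $bx^2\ge c\omega^2G$. By (8),

$$-Cbx^2\le V,\,V'\le-cbx^2 .\tag{9}$$

Lemma 1 and (5) then show that $F$ and $F'$ are uniformly $o(1)$ on $[d+1,t_*+1]$. Integrate $\dot D=-3D+F$ from time $d+1$. Since $Gy^2\le K+1$, we obtain

$$|D|+|D'|\le CG(\omega y)^3+o(1)=o(1)\qquad\text{on }[t_*,t_*+1].$$

On $[t_*,\Delta]$ we also have $|U-U'|+|I-I'|\le C\omega y|a-a'|=o(1)$. Thus $V-V'=o(1)$ on $[t_*,t_*+1]$.

Let $\tilde V=V$ before $t_*$. Let $\tilde V=(1-s)V+sV'$ at time $t_*+s$ for $0\le s\le1$, and $\tilde V=V'$ afterwards. Let $\tilde w$ be the gating vector driven by $\tilde V$, starting from $w(t_*)$. Define $\xi$ as the additional current that makes $(\tilde V,\tilde w)$ a solution for the input $I$.

On $[t_*,t_*+1]$,

$$\xi=V'-V+s(I'-I)+(1-s)F+sF'-F(\tilde V,\tilde w)=o(1),$$

because $\tilde V$ also satisfies (9). On $[t_*+1,\Delta]$, Lemma 1 gives $|\tilde w-w'|\le Ce^{-c\omega^2G}$, while (4) and (8) give $|V'|\le C\omega^2G$. By (5),

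$$\xi=I'-I+F(V',w')-F(V',\tilde w)=o(1).$$

So a disturbance smaller than $\kappa$ makes a neuron that starts on $V$ fire at time $\Delta$. This contradicts (R2). ∎

### 3.4 Excitatory synapses cannot keep many patterns apart

Let $r=c(1+b)y/\sqrt\Lambda$ with $c$ small. We claim that

$$\text{every }a\in\mathbb R^Q\text{ is at distance greater than }r\text{ from some }\mathcal A_q.\tag{10}$$

If $bz^4\ge K$, then $\Lambda=z^{-4}$ and $y=z$, so Lemma 3 applies. If $bz^4\le K$, then $G^2\le(K+1)(1+b)\le C\Lambda$. Hence $r=cG/(y\sqrt\Lambda)$ is a small multiple of $1/y$, and Lemma 4 applies.

*Proof of Theorem 1.* Suppose that an excitatory $J$ reliably retrieves the patterns. By Lemma 2, $\sum_jJ_{1j}\le S$ with $S=C(1+b)y$. Put $k=\lceil4QS^2/r^2\rceil$. This is of order $\Lambda$, so we may assume $k\le N/(2Q)$.

Draw $k$ independent symbols, each equal to $j\ne1$ with probability $J_{1j}/S$ and blank otherwise. Let $\hat a^\mu_q$ be $S/k$ times the number of draws that fall in cluster $q$ of pattern $\mu$. Then

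$$\mathbb E|\hat a^\mu-a_1^\mu|^2\le S^2/k\le r^2/(4Q).$$

Call $\mu$ *bad* if $\hat a^\mu$ is at distance greater than $r$ from $\mathcal A_{q_1^\mu}$. By Markov's inequality and averaging, some multiset of $k$ symbols has at most $P/(4Q)$ bad patterns.

Now fix a multiset and let the patterns be random. Given the slots of the drawn neurons, (10) supplies a value of $q_1^\mu$ that makes $\mu$ bad. This value has conditional probability at least $(N/Q-k)/N\ge1/(2Q)$. By Hoeffding's inequality, at most $P/(4Q)$ patterns are bad with probability at most $e^{-P/(8Q^2)}$.

There are $\binom{N+k-1}{k}\le(2eN/k)^k$ multisets. A union bound completes the proof. ∎

The theorem also restricts the range of the membrane potential. If $y$ is below a small constant, then (4) and Lemma 2 give $V\le-cb$ at time $d$ after the start of each cycle. If it is not, then $\Lambda\le C$. A periodic solution with $V\ge-h$ therefore requires $\Lambda\le C(1+h)$. *With potentials confined to a fixed range, excitatory synapses reliably retrieve only $O(\ln N)$ patterns, whatever period and inhibition are prescribed.*

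## 4 The case of optimally chosen excitatory synapses

In this section and the next we put

$$\eta=z^2,\qquad E=bz^2,\qquad H=bz^4,\qquad \theta=1/20 .$$

Condition (R2) concerns one neuron with a prescribed input. For the construction we also prove stability of the whole network.

Call a replay *regular up to volley $n$* if there are times $T_k$, $k\le n$, with the following properties.

* $|T_k-T_{k-1}-\Delta|\le\theta\eta$.
* The firings before $T_n+1$ consist, for each $k\le n$, of one firing of every neuron of cluster $k\bmod Q$ within $\theta\eta$ of $T_k$.
* $|D_i(T_n+1)|\le E$ for all $i$.

A pattern is *sustained* if a replay that is regular up to one volley remains regular forever, under arbitrary disturbances of all the neurons.

**Theorem 2.** *There is a constant $C$ with the following property. Let $\Delta\ge C$, $A\ge Ce^{4\Delta}$, $\Lambda=e^{4\Delta}\le N$ and $P\le\Lambda\ln(eN/\Lambda)/C$. With probability at least $1-Ce^{-\sqrt N/C}$, some excitatory $J$ reliably retrieves and sustains all the patterns.*

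### 4.1 A relative advantage of order $\eta$ selects the correct cluster

Define

$$a_*=b\,\frac{\sum_{k\ge1}z^{2k}(1-z^k)^2}{\sum_{k\ge1}z^k(1-z^k)^2}=bz(1+O(z)).$$

If all components of $a$ equal $a_*$, then $U_a(0)=V_L$.

**Lemma 5.** *Fix $\Sigma\ge1$. Suppose that $J_{ij}\ge7Qa_*/(8N)$ for $i\ne j$. Suppose also that the cluster sums of a pattern are $a_{i,q}=a_*(1+\eta\sigma_{i,q})$, where*

$$|\sigma_{i,q}|\le\theta/8\quad(q=q_i-1),\qquad -\Sigma\le\sigma_{i,q}\le-1\quad(q\ne q_i-1).\tag{11}$$

*If $z$ and $1/H$ are small enough, depending on $\Sigma$, the pattern is sustained.*

*Proof.* The symbol $o(\cdot)$ refers to $z\to0$ and $H\to\infty$, uniformly in $N$. Assume regularity up to volley $n$. For later use we assume only $|D_i(T_n+1)|\le CE$.

Let volley $n$ occur at the times $T_n+\eta\delta_j$. Let $\bar\delta$ be the mean of the $\delta_j$, and $\bar\delta_i$ their mean weighted by $J_{ij}$. Set

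$$T_{n+1}=T_n+\Delta+\eta\bar\delta,\qquad t=T_{n+1}+\eta u .$$

For $|u|\le2$, the old firings, meaning those of volleys $k\le n$, give

$$U_i^{\rm old}=H\{u+\sigma_{i,n}+\bar\delta_i-\bar\delta+o(1)\},\qquad I_i^{\rm old}=E\{1+o(1)\}.\tag{12}$$

To obtain the first formula, start from weights $a_*$ and lags that are exact multiples of $\Delta$, where $U=V_L$. Correcting the weight of volley $n$ adds $H\sigma_{i,n}$. Correcting its lags adds $-H(u+\bar\delta-\bar\delta_i)$ through excitation and $2Hu$ through inhibition. All remainders, including the corrections for earlier volleys, sum to $O(Hz)$.

For the second formula, put $x=e^{-(t-T_n)}$. When $x\le2z$ we have $I_i^{\rm old}=2bzx-bx^2+O(Ez)$. This also shows that $I_i^{\rm old}\le E(1+o(1))$ for all $u\ge-2$.

Always $|\bar\delta_i-\bar\delta|\le2\theta$. For $i$ in cluster $n+1$, a fraction $7/8+o(1)$ of the weight from volley $n$ is uniform, so $|\bar\delta_i-\bar\delta|\le\theta/4+o(1)$.

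*Before the volley.* Consider the times from $T_n+1$ to $u=-2$. Until a neuron fires,

$$U_i=V_L+b(z-x)x(1-x)^2+O(zbx^2).$$

Thus $U_i\le-cbx^2$ for $x\ge2z$. On the rest of the interval $\dot U_i=2bx^2-bzx+O(Ez)>0$, so (12) gives $U_i\le-H$ there. The potential $V_i$ starts negative, and (7) gives $|D_i|\le CEx^3+C$ while it remains so. This error is negligible in both ranges. Hence no neuron fires, and $D_i=o(H)$ at $u=-2$.

*During the volley.* Let $-2\le u\le3/4$. Suppose that the new firings so far belong to distinct neurons of cluster $n+1$ and occur at values $|u_j|\le\theta$. The estimates below show that no firing can be the first to violate this.

Put $\Phi(u)=(Q/N)\sum_j\{(u-u_j)^+\}^2$. The new firings add $-H\Phi+o(H)$ to $U_i$ and $-E\Phi'+o(E)$ to $I_i$. By (7),

$$\sup|D_i|\le o(H)+C\eta(H+\sup|D_i|)$$

on this interval, so $D_i=o(H)$. Therefore

$$\begin{aligned}|V_i/H-u+\Phi|&\le\theta/2&&\text{in cluster }n+1,\\ V_i/H&\le u-\Phi-1+3\theta&&\text{in the other clusters.}\end{aligned}\tag{13}$$

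For $u\le\theta$ we have $0\le\Phi\le4\theta^2$ and $\Phi'\le4\theta$. The other clusters stay negative. A neuron of cluster $n+1$ is negative for $u<-\theta/2$, and positive at $u=\theta$ because $\theta/2>4\theta^2$. It crosses zero exactly once, since $\dot V_i=I_i+O(1)\ge E/2$ when $|V_i|\le1$.

For $\theta\le u\le3/4$ we have $(u-\theta)^2\le\Phi\le(u+\theta)^2$. The other clusters satisfy $V_i/H\le-3/4+4\theta<0$. Cluster $n+1$ satisfies $V_i/H\ge u-(u+\theta)^2-\theta/2$. This concave function is positive at both ends of the interval. No further firing occurs.

*After the volley.* From $u=3/4$ to time $T_{n+1}+1$, the lags of the new firings lie in $[0.7\eta,2]$ and agree within a factor $8/7$. Their inhibitory current has size at least $(1.4-o(1))E$, and their excitatory current is $O(z)$ times that size. Hence $I_i\le-E/3$, and $\dot V_i\le-E/4$ whenever $V_i\ge-1$.

No neuron fires in this interval. The positive potentials, which are at most $H$, become negative within time $4\eta$. Finally, (7) gives $|D_i(T_{n+1}+1)|=o(H)\le E$. The replay is regular up to volley $n+1$. ∎

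### 4.2 An exact solution of the single-body problem

The three steps above apply equally to one neuron driven by a prescribed current $I_a$ satisfying (11), with all $\delta_j$ and $u_j$ equal to zero. Its spikes last at most $5\eta\le d$.

Take $a_{-1}=a_*(1+\eta\sigma)$ with $|\sigma|\le\theta/8$, and $a_q=a_*(1-\eta)$ for the other slots. Start at time $1$ with $(D,w)\in[-E,E]\times[0,1]^3$ and no disturbance. At time $Q\Delta+1$ the state $(D^\sharp,w^\sharp)$ lies in the same box. Moreover, (12) gives $V(Q\Delta)=H(\sigma+o(1))$.

Let $\sigma^\sharp$ be the point of $[-\theta/8,\theta/8]$ nearest to $\sigma-V(Q\Delta)$. By Brouwer's theorem, the continuous map $(D,w,\sigma)\mapsto(D^\sharp,w^\sharp,\sigma^\sharp)$ has a fixed point. The sign of $V(Q\Delta)$ excludes $\sigma=\pm\theta/8$, so $V(Q\Delta)=0$ there. The resulting vector $a^\circ$ satisfies (R1) for slot $0$.

It also satisfies (R2). For a start on the periodic solution this is the induction of Lemma 5. For an arbitrary start, note that $I_{a^\circ}\le CE$, as in Lemma 2. Hence $\limsup V\le CE$ by (1) and (6), and $\limsup|D|\le CE$ by (7). The induction then applies from some cycle onward. Thus $a^\circ\in\mathcal A_0$.

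### 4.3 Nonnegative synapses reproduce this input for all patterns

**Lemma 6.** *Let $B$ be a fixed set of $\lfloor N/2\rfloor$ neurons. Suppose that $P\le cN$, $\epsilon\le1/(2Q)$ and $Q^2\epsilon^2P\le\frac12\ln(N/P)$. With probability at least $1-2e^{-c\sqrt{NP}}$ the following holds. For all probability vectors $\pi^1,\dots,\pi^P$ on $\mathbb Z_Q$ with $|\pi_q^\mu-1/Q|\le\epsilon$, there is a probability vector $p$ on $B$ such that*

$$\sum_{j\in B:\,q_j^\mu=q}p_j=\pi^\mu_q\qquad\text{for all }\mu,q.$$

*Proof.* Let $X_j\in\mathbb R^{PQ}$ be the array of indicators of the events $q_j^\mu=q$. First take all slots independent and uniform. If $\pi$ is outside the convex hull of the $X_j$, $j\in B$, some half-space $\{X:\langle\lambda,X-\pi\rangle\ge0\}$ contains none of them.

Draw a new array $X$ with independent slots distributed as $\pi^\mu$. Then $Z=\langle\lambda,X-\pi\rangle$ is a sum of independent centered terms with $Z_\mu^2\le2Q\,\mathbb EZ_\mu^2$. Hence $\mathbb EZ^4\le(2Q+3)(\mathbb EZ^2)^2$. Unless $Z$ vanishes identically, Hölder's inequality gives

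$$\Pr(Z\ge0)\ge\frac{(\mathbb E|Z|)^2}{4\,\mathbb EZ^2}\ge\frac1{4(2Q+3)} .$$

The density of this law with respect to the uniform one has second moment

$$\prod_\mu Q\sum_q(\pi_q^\mu)^2\le e^{Q^2\epsilon^2P}\le\sqrt{N/P}.$$

By the Cauchy-Schwarz inequality, the half-space has uniform probability greater than $\rho=c\sqrt{P/N}$.

We use the $\varepsilon$-net theorem [14]. For a class of Vapnik-Chervonenkis dimension $v$ and $m\ge\max(v,8/\rho)$, it bounds by $2(2em/v)^v2^{-\rho m/2}$ the probability that $m$ independent samples miss some member of probability greater than $\rho$. Here $v=PQ+1$ and $m=|B|$, so the failure probability is at most

$$2\exp\{CP\ln(N/P)-c\sqrt{NP}\}.$$

Our patterns are independent assignments conditioned on equal cluster sizes. By Stirling's formula this condition has probability at least $cN^{-(Q-1)/2}$. Given any slots on $B$, it has probability at most $CN^{-(Q-1)/2}$. Conditioning therefore multiplies the failure probability by at most $C^P$. For small $P/N$ the term $c\sqrt{NP}$ dominates. ∎

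*Proof of Theorem 2.* Put $J_0=7Qa_*/(8N)$ and $S_0=\sum_qa^\circ_q-(N-1)J_0$. We seek

$$J_{ij}=J_0+S_0\,p_{ij}\qquad(j\ne i),$$

where $p_i$ is a probability vector with $p_{ii}=0$. Since $1/N\le\eta^2$, we have $S_0=(Qa_*/8)(1+O(\eta))$. The equations $a_{i,q}^\mu=a^\circ_{q-q_i^\mu}$ prescribe cluster sums for $p_i$ that total one and equal $1/Q+O(\eta)$.

As $\eta^2=1/\Lambda$, the assumed bound on $P$ gives the hypotheses of Lemma 6 with $\epsilon=O(\eta)$. Apply that lemma to two disjoint sets $B$, and for each $i$ use one that does not contain $i$. Section 4.2 gives reliable retrieval, and Lemma 5 shows that the patterns are sustained. ∎

The same argument shows that the sign constraint is what causes the loss of capacity. Fix $\Delta$ and $A$ at constant values for which section 4.2 applies, and let $P\le cN$. Lemma 6 with a very small $\epsilon$ shows that the affine hull of the $X_j$ contains every array of probability vectors. Real $p_{ij}$ therefore solve the equations above. *With synapses of both signs, $cN$ patterns are reliably retrieved at constant period and inhibition.*

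## 5 The case of a multiplicative spike-timing-dependent rule

The synapses of Theorem 2 solve a linear program. A local rule reaches the same order of load if small timing errors are accepted. As in Littlestone's Winnow algorithm [15], the changes are multiplied rather than added.

Let $W$ be a time window on $\mathbb Z_Q$ with

$$W(0)=0,\qquad\sum_qW(q)=0,\qquad g=W(1)-\max_{q\ne1}W(q)>0 .$$

The window of [1], with $T=100$ ms and $Q=10$, has these properties. For $i\ne j$ define

$$J_{ij}=\frac{Qa_*}{N\{9+\varepsilon W(1)\}}\Big[8+\prod_{\mu=1}^P\big\{1+\varepsilon W(q_i^\mu-q_j^\mu)\big\}\Big],\qquad\varepsilon=\frac{18\eta}{g}.\tag{14}$$

**Theorem 3.** *Fix $0<\gamma<1$. There is a constant $C$, depending also on $\gamma$ and $W$, with the following property. Let $\Delta\ge C$, $A\ge Ce^{4\Delta}$, $\Lambda=e^{4\Delta}\le N^{1-\gamma}$ and $P\le(\Lambda\ln N)/C$. Then (14) is excitatory, and it sustains all the patterns with probability at least $1-C/N$.*

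*Proof.* For small $\eta$ every factor in (14) is positive, and $J_{ij}\ge7Qa_*/(8N)$. Fix $i$, $\mu$ and $q$. Let $Y_j$ be the product in (14) with the factor $\mu$ omitted. Let $\bar Y$ be its mean over the neurons $j\ne i$ in cluster $q$ of pattern $\mu$. Then

$$a_{i,q}^\mu=a_*\,\frac{8+\{1+\varepsilon W(q_i^\mu-q)\}\bar Y}{9+\varepsilon W(1)}\,\{1+O(1/N)\}.$$

If $|\bar Y-1|\le\theta\eta/2$, then $\sigma_{i,q}$ differs from $2\{W(q_i^\mu-q)-W(1)\}/g$ by at most $\theta/18+O(\eta)$. This implies (11), with $\Sigma$ depending on $W$.

Condition on pattern $\mu$ and on all the slots of neuron $i$. For each other pattern, the factors indexed by $j\ne i$ form a random permutation of fixed positive numbers with mean one. Hence $\mathbb EY_j=1$. For $\ell=\lceil4/\gamma\rceil$ we also have

$$\mathbb EY_j^{2\ell}\le e^{C_\ell\varepsilon^2P}\le N,$$

provided the constant in the theorem is large.

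Random permutations are negatively associated. This property is preserved by independent unions and by increasing functions of disjoint sets of variables [16]. The $Y_j$ are thus negatively associated. The expectation of a convex function of their sum is then at most its value for independent copies [17]. The Marcinkiewicz-Zygmund inequality gives $\mathbb E(\bar Y-1)^{2\ell}\le CN^{1-\ell}$, whence

$$\Pr\big(|\bar Y-1|>\theta\eta/2\big)\le CN^{1-\ell}\Lambda^\ell\le CN^{-3}.$$

A union bound over the $NPQ\le CN^2$ triples and Lemma 5 complete the proof. ∎

## 6 Discussion

We have determined the cost of excitatory synapses for reliable perfect retrieval in the network of [1]. For $C\ln N\le P\le cN$, the relation $P\asymp\Lambda\ln(eN/\Lambda)$ is equivalent to $\Lambda\asymp L$. Theorems 1 and 2 therefore give the smallest period and inhibition at which retrieval is possible with high probability:

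$$\frac{\tilde T_{\min}}{Q}=2.5\,\ln\frac{P}{\ln(eN/P)}+O(1)\ \text{ms},\qquad A_{\min}\asymp\frac{P}{\ln(eN/P)} .$$

Asymptotically, each tenfold increase of $L$ lengthens the gamma cycle by about 5.8 ms. An extensive load needs a cycle of $2.5\ln N+O(1)$ ms.

The constructions show that the bound is sharp within the model, but they are not physiological. Their potentials fall far below rest between volleys, and their threshold crossings are driven by the synaptic current. Section 3.4 shows that unbounded hyperpolarization cannot be avoided beyond logarithmic load. We have not optimized the constants, and we make no numerical claim for networks of the size simulated in [1].

Theorem 1 concerns exact firing times, a fixed number of clusters and the time constants of [1]. It does not exclude a larger capacity when firing times may scatter. In particular, it does not prove the rule (14) optimal among rules with timing errors. Nor does it cover continuous patterns, whose constant population rate allows uniform excitation to be cancelled by inhibition of any time course. How the capacity changes as $Q$ grows with $N$ remains open.

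## Appendix A The Hodgkin-Huxley equations

We use the standard equations [18], with rest near $-65$ mV and the conductances and reversal potentials listed in [1]. With time in units of 10 ms and $(w_1,w_2,w_3)=(m,n,1-h)$, we have $V_L=-54.4$ and

$$F=1200\,w_1^3(1-w_3)(50-V)+360\,w_2^4(-77-V),$$

$$\begin{aligned}
\alpha_1&=\frac{V+40}{1-e^{-(V+40)/10}},&\beta_1&=40\,e^{-(V+65)/18},\\
\alpha_2&=\frac{0.1\,(V+55)}{1-e^{-(V+55)/10}},&\beta_2&=1.25\,e^{-(V+65)/80},\\
\alpha_3&=\frac{10}{1+e^{-(V+35)/10}},&\beta_3&=0.7\,e^{-(V+65)/20}.
\end{aligned}$$

The leak conductance of $0.3$ mS/cm² gives the rate $3$ in (1). Properties (5) and (6) follow by inspection.
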